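# MATRIX MULTIPLIERS AS BRANCHING: THE LAGRANGE DUALITY GAP IN NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the Lagrange dual with a matrix multiplier of unrestricted sign for feasible problems with $m$ objectives and continuous data on a compact set. For equality constraints this is Nakayama's dual. We show that it separates by affine subspaces of codimension $m$ instead of hyperplanes. Consequently it has no duality gap on a union of $m$ convex problems, whatever the number of variables and constraints. This fails for $m+1$ convex problems.

The main theorem concerns problems that are convex except for a set constraint and a term common to all objectives, both depending on $r$ linear forms. Their worst duality gap lies between the worst errors of optimal branching into $m(r+2)$ and into $m$ convex subproblems.

We deduce that all such problems whose only nonconvexity is the integrality of $p$ variables have no gap if and only if $m\ge 2^p$. For a normalized concave quadratic term of rank $r$, the worst gap is of exact order $m^{-2/r}$. For Lipschitz-stable equality constrained problems, the worst loss of Nakayama's dual against the weighted-sum dual equals a Gelfand width.

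Keywords: Multiobjective dual problems; Matrix multipliers; Duality gap; Mixed-integer convex optimization; Gelfand widths

Mathematics Subject Classification 2020: 49N15, 90C11, 90C26, 90C29

## 1 Preliminaries

Our purpose is to determine how much nonconvexity a linear Lagrange multiplier can overcome when there are several objectives. The primal problem is

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in X: g(x)\in -K\}.$$

Throughout the paper $X\subseteq\mathbb R^n$ is compact, $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^k$ are continuous, $K\subseteq\mathbb R^k$ is a closed convex cone with dual cone $K^*$, and $\mathcal A\ne\emptyset$.

We write $\leqq$ for the componentwise order, and $a\lneqq b$ if $a\leqq b$ and $a\neq b$. The sets of minimal and maximal elements are denoted by $\operatorname{vmin}$ and $\operatorname{vmax}$. Further, $e=(1,\dots,1)^T\in\mathbb R^m$ and $|\cdot|$ is the Euclidean norm. We use the closed sets

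$$\mathcal P=f(\mathcal A)+\mathbb R^m_+,\qquad G=\{(w,z):\ w\geqq f(x),\ z\in g(x)+K\text{ for some }x\in X\}.$$

Thus $y\in\mathcal P$ if and only if $(y,0)\in G$.

Boţ and Wanka [1] compared the duals of $(P)$ through their image sets. Three of these sets are

$$D_L=\{y:\ \lambda^Ty\le\min_{X}[\lambda^Tf+q^Tg]\text{ for some }\lambda\in\operatorname{int}\mathbb R^m_+,\ q\in K^*\},$$

$$D_P=\{y:\ \lambda^Ty\le\min_{\mathcal A}\lambda^Tf\text{ for some }\lambda\in\operatorname{int}\mathbb R^m_+\},$$

$$D_N=\{y:\ \text{for some }U\in\mathbb R^{m\times k}\text{ with }UK\subseteq\mathbb R^m_+,\text{ no }x\in X\text{ satisfies }f(x)+Ug(x)\lneqq y\}.$$

The first belongs to Jahn's dual [2] and the last to Nakayama's [3]. The general scheme of inclusions in [1] ends in $D_P$ and $D_N$. Both contain $D_L$, and examples in [1, Section 4] show that neither need contain the other. This raises the question of what the matrix multiplier achieves for nonconvex problems.

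To answer it we also consider

$$D_C=\{y:\ \text{for some }U\in\mathbb R^{m\times k},\text{ no }(w,z)\in G\text{ satisfies }w+Uz\lneqq y\}.$$

Here the slack is kept in the Lagrangian and the sign of $U$ is free, as in conjugate duality (cf. [4, Chapter 6] and [5]). One has $D_N\subseteq D_C$, and

$$D_C=D_N\quad\text{if }K=\{0\}.\tag{1.1}$$

The case $K=\{0\}$ fits the setting of [1], since writing $g=0$ as $(g,-g)\leqq0$ does not change $D_N$.

Clearly $D_C-\mathbb R^m_+=D_C$. We measure the duality gap by

$$\operatorname{gap}(P)=\inf\{\delta\ge0:\ y-\delta e\in D_C\text{ for all }y\notin\mathcal P\}.$$

For $m=1$ this is the usual Lagrange duality gap. For $m\geq2$ it controls the whole efficient frontier, including the points that minimize no weighted sum.

The classical duality theorems [2], [3], [4], [6] rest on separating $G$ from a point by a hyperplane, and so on convexity. Nonconvex problems can be treated with nonlinear multipliers, for instance the convex processes of [7]. Estimates of the gap go back to Aubin and Ekeland [8] and, for several objectives, to Di Guglielmo [9]. Closest to our subject are the papers [10] and [11] on multiobjective integer linear programs. They show that nonnegative matrix multipliers can give better bounds than the convex hull relaxation.

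We compare the dual with branching into convex subproblems, as used in disjunctive programming [12] and global optimization [13]. To our knowledge this comparison, and the resulting thresholds and rates for a single linear multiplier, are new. Section 2 describes $D_C$ geometrically, and Section 3 treats unions of convex problems. Section 4 contains the main theorem, which is applied in Sections 5 and 6. Section 7 returns to $D_P$ and $D_N$.

## 2 A geometric description of the set $D_C$

No convexity is assumed in this section.

**THEOREM 2.1** *For $y\in\mathbb R^m$ the following statements are equivalent.*

*(a) $y\in\operatorname{int}D_C$.*

*(b) Some affine subspace of $\mathbb R^m\times\mathbb R^k$ of codimension at most $m$ contains $(y,0)$ and has positive distance from $G$.*

**Proof** After subtracting $y$ from $f$ we may take $y=0$.

(a) $\Rightarrow$ (b). Let $2\varepsilon e\in D_C$ with multiplier $U$, where $\varepsilon>0$. For each $(w,z)\in G$ some component of $w+Uz$ exceeds $\varepsilon$. Hence the subspace $\{w+Uz=0\}$ has the required properties.

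(b) $\Rightarrow$ (a). There are $M_1\in\mathbb R^{m\times m}$, $M_2\in\mathbb R^{m\times k}$ and $\gamma>0$ with

$$|M_1w+M_2z|\ge\gamma\quad\text{for all }(w,z)\in G.\tag{2.1}$$

We want to replace $M_1$ by an invertible matrix. This needs care because $G$ is unbounded.

Let $w_0\in f(\mathcal A)$. Then $(w_0,0)+\mathbb R^m_+\times K\subseteq G$, so $-M_1w_0$ has distance at least $\gamma$ from the convex cone $M_1\mathbb R^m_++M_2K$. By separation there is a vector $\mu$ in the dual of this cone with $\mu^TM_1w_0>0$. Therefore

$$\lambda:=M_1^T\mu\in\mathbb R^m_+\setminus\{0\},\qquad q:=M_2^T\mu\in K^*,$$

and $\lambda^Tw+q^Tz$ is bounded below on $G$.

Choose $\rho\ge0$ with $f\geqq-\rho e$ on $X$, and $\delta>0$ with $\delta m\rho|M_1e|\le\gamma/4$. For $(w,z)\in G$ put

$$\sigma=e^T(w+\rho e)\ge0,\qquad a=M_1(w+\delta\sigma e)+M_2z.$$

Since $(w+\delta\sigma e,z)\in G$, (2.1) gives $|a|\ge\gamma$. Moreover,

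$$\mu^Ta=\lambda^Tw+q^Tz+\delta\sigma\lambda^Te,\qquad |w|\le\sigma+\rho\sqrt m.$$

As $\lambda^Te>0$, it follows that $|w|\le\kappa|a|$ with a constant $\kappa>0$ independent of $(w,z)$.

Take a matrix $E$ of operator norm at most $1/(4\kappa)$ such that $M=M_1+\delta M_1ee^T+E$ is invertible. For $(w,z)\in G$,

$$|Mw+M_2z|=|a-\delta m\rho M_1e+Ew|\ge\tfrac34|a|-\tfrac\gamma4\ge\tfrac\gamma2.$$

With $U=M^{-1}M_2$ we obtain $|w+Uz|\ge\gamma'$ on $G$ for some $\gamma'>0$.

Let $0<\varepsilon<\gamma'/\sqrt m$. If $(w,z)\in G$ and $w+Uz\leqq\varepsilon e$, then $(\varepsilon e-Uz,z)\in G$. This gives $|\varepsilon e|\ge\gamma'$, a contradiction. So $\varepsilon e\in D_C$, and $0\in\operatorname{int}D_C$. □

For a nonempty compact set $X'\subseteq X$, let $D_L(X')$ be the set $D_L$ formed with $X'$ in place of $X$.

**PROPOSITION 2.2**

*(a) If $G$ is covered by at most $m$ closed convex sets, none of which contains $(y,0)$, then $y\in\operatorname{int}D_C$.*

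*(b) For every cover of $X$ by nonempty compact subsets $X_1,\dots,X_m$,*

$$\operatorname{int}D_L(X_1)\cap\dots\cap\operatorname{int}D_L(X_m)\subseteq D_C.$$

**Proof** (a) Each nonempty set of the cover has positive distance from some hyperplane through $(y,0)$. The intersection of these hyperplanes satisfies Theorem 2.1 (b).

(b) Choose $\varepsilon>0$ such that $y+\varepsilon e\in D_L(X_\nu)$ for each $\nu$, with multipliers $(\lambda^\nu,q^\nu)$. The half-spaces

$$\{(w,z):(\lambda^\nu)^T(w-y-\varepsilon e)+(q^\nu)^Tz\ge0\}$$

cover $G$ and omit $(y,0)$, so (a) applies. □

*Remark 2.1* By (b), one matrix can replace the separate Lagrange duals of $m$ subproblems. The cover may depend on $y$, and it is not needed in order to write down the dual.

## 3 Conditions for the absence of a duality gap

We first record what a zero gap means for the maximal elements.

**PROPOSITION 3.1** *It always holds that*

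$$D_C\subseteq(\mathbb R^m\setminus\mathcal P)\cup\operatorname{vmin}f(\mathcal A).$$

*If $\operatorname{gap}(P)=0$, then*

$$\mathbb R^m\setminus\mathcal P\subseteq D_C,\qquad \operatorname{vmax}D_C=D_C\cap\operatorname{vmin}f(\mathcal A),\qquad \operatorname{vmin}f(\mathcal A)\subseteq\operatorname{cl}D_C.\tag{3.1}$$

**Proof** For $x\in\mathcal A$ we have $(f(x),0)\in G$, so no $y\in D_C$ satisfies $f(x)\lneqq y$. This is weak duality. It gives the first inclusion, and shows that every point of $D_C\cap f(\mathcal A)$ is maximal in $D_C$.

Let $\operatorname{gap}(P)=0$ and $y\notin\mathcal P$. For small $\delta>0$ also $y+\delta e\notin\mathcal P$, whence $y\in D_C$. No point of the open subset $\mathbb R^m\setminus\mathcal P$ of $D_C$ can be maximal, which proves the equality. Finally, if $y\in\operatorname{vmin}f(\mathcal A)$, then $y-\delta e\notin\mathcal P$ for all $\delta>0$. □

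In particular, a zero gap implies converse duality: every maximal dual value is an efficient primal value. We now replace the convexity assumptions of [1] by

$$(A_m)\ \left|\ \begin{array}{l}X\text{ is the union of nonempty compact convex sets }X_1,\dots,X_N,\ N\le m,\\ \text{on each of which the }f_i\text{ are convex and }g\text{ is convex relative to }K.\end{array}\right.$$

**THEOREM 3.2** *Let $(A_m)$ be fulfilled.*

*(a) One has $\operatorname{gap}(P)=0$, and so (3.1) holds.*

*(b) Let $\bar x\in X_1$ be properly efficient for $(P)$ in the sense of Geoffrion. Assume that $0\in\operatorname{ri}(g(X_1)+K)$ and that $f(\bar x)\notin f(\mathcal A\cap X_\nu)$ for $\nu\ge2$. Then $f(\bar x)\in\operatorname{vmax}D_C$.*

**Proof** (a) Let $G_\nu$ be the set $G$ formed with $X_\nu$. These sets are closed and convex, and their union is $G$. Proposition 2.2 (a) therefore applies to every $y\notin\mathcal P$.

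(b) Put $y=f(\bar x)$. By Geoffrion's theorem [14], $\bar x$ minimizes $(\lambda^1)^Tf$ on the convex set $\mathcal A\cap X_1$ for some $\lambda^1\in\operatorname{int}\mathbb R^m_+$. The value function

$$z\mapsto\inf\{(\lambda^1)^Tf(x):x\in X_1,\ z\in g(x)+K\}$$

is proper and convex, with domain $g(X_1)+K$. So it has a subgradient $-q^1$ at $0$. It does not increase along $K$, whence $q^1\in K^*$. Thus for $\nu=1$ we have

$$(\lambda^\nu)^T(f(x)-y)+(q^\nu)^Tg(x)\ge0\quad\text{for all }x\in X_\nu.\tag{3.2}$$

For $\nu\ge2$, efficiency and the hypothesis give $(y,0)\notin G_\nu$. Strict separation provides $\lambda^\nu\in\mathbb R^m_+$ and $q^\nu\in K^*$ for which (3.2) is strict. By compactness it remains strict after a small change of $\lambda^\nu$. As $N\le m$, we can therefore arrange that $\lambda^1,\dots,\lambda^N$ lie in $\operatorname{int}\mathbb R^m_+$ and are linearly independent.

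Choose $U$ with $U^T\lambda^\nu=q^\nu$ for all $\nu$. For $(w,z)\in G_\nu$, (3.2) gives $(\lambda^\nu)^T(w+Uz-y)\ge0$, which excludes $w+Uz\lneqq y$. Hence $y\in D_C$, and $y$ is maximal by (3.1). □

The next three examples mark the limits of the theorem.

*Example 3.1* We show that $m+1$ convex pieces are too many. Let

$$\Sigma=\Big\{z\in\mathbb R^{m+1}:\sum_{j=0}^mz_j=0,\ z_j\le1\text{ for all }j\Big\},$$

and let $X$ be the union of the polytopes

$$X_j=\{(z,s)\in\Sigma\times[0,1]:z_j+s\ge1\},\qquad j=0,\dots,m.$$

Take $K=\{0\}$, $g(z,s)=z$ and $f(z,s)=\tau se$, where $\tau>0$. Then $f(\mathcal A)=\{\tau e\}$.

The restriction of any $U$ to the $m$-dimensional space $\{\sum z_j=0\}$ has a nontrivial kernel or is onto. In both cases this space contains some $z\ne0$ with $Uz\leqq0$. Scale it so that $\max_jz_j=1$. Then $(z,0)\in X$, and $f+Ug\leqq0$ at this point. So $D_C$ misses $\operatorname{int}\mathbb R^m_+$, and $\operatorname{gap}(P)\ge\tau$.

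*Example 3.2* The last hypothesis in Theorem 3.2 (b) cannot be omitted. Let $m=2$, $X=\{-1,1\}\times[-1,1]^2$, $K=\{0\}$ and

$$f(\sigma,t,z)=(t+\sigma z,\,-t+\sigma z)^T,\qquad g(\sigma,t,z)=z.$$

The value $0$ is properly efficient and is attained in both pieces. Given $U\in\mathbb R^2$, choose $\sigma$ with $\kappa:=2\sigma+U_1+U_2\ne0$, a small $z$ with $\kappa z<0$, and $t=-(\sigma+U_1)z$. Then $f+Ug=(0,\kappa z)^T$, so $0\notin D_C$.

*Example 3.3* For inequality constraints $D_C$ cannot be replaced by $D_N$, even with two pieces and arbitrarily many objectives. Let

$$X=\{0\}\cup\{x\in\mathbb R^m_+:e^Tx=1\},\quad f(x)=x,\quad g(x)=1-(2m+1)e^Tx,\quad K=\mathbb R_+.$$

The point $y=e/(2m)$ is not in $\mathcal P$. Let $U\in\mathbb R^m_+$. If all $U_i<1/(2m)$, then $f(0)+Ug(0)\lneqq y$. If some $U_i\ge1/(2m)$, then $f+Ug\leqq0$ at the $i$-th unit vector. Hence $y\notin D_N$.

## 4 The relations between matrix multipliers and branching

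We now show that, in the worst case, branching accounts for the whole strength of the dual, up to a factor in the number of branches.

Fix a nonempty compact set $S\subseteq\mathbb R^r$ and a continuous function $\psi:S\to\mathbb R$, and put $T=\operatorname{conv}S$. We say that $(P)$ is *of type $(S,\psi)$* if

$$X=\{x\in X_0:Bx\in S\},\qquad f(x)=F(x)+\psi(Bx)\,e,$$

where

- $X_0$ is compact and convex, and $B$ is linear with $BX_0\subseteq T$;
- the components of $F$ are continuous and convex on $X_0$;
- $g$ is continuous and convex relative to $K$ on $X_0$.

Let

$$\Gamma_m(S,\psi)=\sup\{\operatorname{gap}(P):(P)\text{ is of type }(S,\psi)\text{ and has }m\text{ objectives}\}.$$

The supremum runs over all $n$, $k$ and $K$.

To measure the error of branching, let $\mathcal C$ be the set of lower semicontinuous convex functions $T\to\mathbb R\cup\{+\infty\}$. For $c\in\mathcal C$ finite at some point of $S$, define

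$$v(c)=\min_S(c+\psi),$$

$$v_N(c)=\sup\Big\{\min_{1\le\nu\le N}\inf_T(c+\varphi_\nu):\ \varphi_1,\dots,\varphi_N\in\mathcal C,\ \min_\nu\varphi_\nu\le\psi\text{ on }S\Big\}.$$

Thus $v_N(c)$ is the best lower bound on $v(c)$ obtainable by splitting $S$ into $N$ parts and replacing $\psi$ on each part by a convex minorant. Both numbers are finite. The worst error of optimal branching is

$$\beta_N(S,\psi)=\sup_c\,[v(c)-v_N(c)].$$

It involves only scalar problems in $\mathbb R^r$.

**THEOREM 4.1** *For every $m\ge1$,*

$$\beta_{m(r+2)}(S,\psi)\le\Gamma_m(S,\psi)\le\beta_m(S,\psi).\tag{4.1}$$

*For $m\le2$ one has $\Gamma_m(S,\psi)=\beta_m(S,\psi)$. Both assertions remain true if only problems with linear equality constraints are admitted, for which $D_C=D_N$.*

**Proof** *The upper bound.* Let $(P)$ be of type $(S,\psi)$, let $y\notin\mathcal P$, and let $\delta>\beta_m(S,\psi)$. Define

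$$c(u)=\inf\Big\{\max_i[F_i(x)-y_i]:\ x\in X_0,\ g(x)\in-K,\ Bx=u\Big\}.$$

By convexity and compactness, $c\in\mathcal C$. Moreover,

$$v(c)=\min_{x\in\mathcal A}\max_i[f_i(x)-y_i]>0.$$

So there are $\varphi_1,\dots,\varphi_m\in\mathcal C$ with $\min_\nu\varphi_\nu\le\psi$ on $S$ and $c+\varphi_\nu>-\delta$ on $T$. The sets

$$G_\nu=\{(w,z):\ w\geqq F(x)+\varphi_\nu(Bx)e,\ z\in g(x)+K\text{ for some }x\in X_0\}$$

are closed and convex, and they cover $G$. If $G_\nu$ contained $(y-\delta e,0)$, the corresponding $x$ would satisfy $c(Bx)+\varphi_\nu(Bx)\le-\delta$, which is impossible. Proposition 2.2 (a) gives $y-\delta e\in D_C$.

*The lower bound.* Put $N=m(r+2)$ if $m\ge3$, and $N=m$ otherwise. Since $\beta_N$ is nonincreasing in $N$, it suffices to prove $\Gamma_m\ge\beta_N$. Let $0<\delta<\beta_N(S,\psi)$. After adding a constant to a suitable $c$, we have

$$v_N(c)<0,\qquad v(c)>\delta.\tag{4.2}$$

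*Step 1: a family of problems.* The function $c$ is the supremum of its affine minorants. By compactness of $S$ there are finitely many of them, $b_1,\dots,b_k$, such that the functions $\zeta_j=b_j+\psi$ satisfy $\max_j\zeta_j>\delta$ on $S$.

For large integers $R$ let $(P_R)$ be the problem of type $(S,\psi)$ given by

$$X_0=\{x=(u,s,z)\in T\times[-R,R]\times\mathbb R^k:\ b_j(u)-s\le z_j\le R,\ j=1,\dots,k\},$$

$$Bx=u,\qquad F(x)=se,\qquad g(x)=z,\qquad K=\{0\}.$$

It is feasible. At each feasible point $s+\psi(u)\ge\max_j\zeta_j(u)>\delta$, so $\delta e\notin\mathcal P$. We assume that $\operatorname{gap}(P_R)<\delta$ for all large $R$ and derive a contradiction.

*Step 2: a subspace of dimension at most $m$ containing all the certificates.* By this assumption, some positive multiple of $e$ belongs to the set $D_C$ of $(P_R)$. Let $U_R$ be a corresponding multiplier. For $u\in S$ consider the box

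$$Z_R(u)=\{z:\zeta_j(u)\le z_j\le R,\ j=1,\dots,k\}.$$

The points $(u,-\psi(u),z)$ with $z\in Z_R(u)$ lie in $X$, and $f$ vanishes at them. So the compact convex set $U_RZ_R(u)$ misses $-\mathbb R^m_+$. By strict separation, the row space of $U_R$ contains a unit vector $q_R(u)$ with $q_R(u)^Tz>0$ on $Z_R(u)$. In particular,

$$q_R(u)^T\zeta(u)>0,\qquad q_R(u)^T\zeta(u)+(R-\zeta_j(u))\,q_R(u)_j>0,\quad j=1,\dots,k.\tag{4.3}$$

Let the rows of $V_R\in\mathbb R^{m\times k}$ be an orthonormal basis of the row space of $U_R$, completed by zero rows. Then $q_R(u)=V_R^T\eta_R(u)$ with $|\eta_R(u)|=1$. Pass to a subsequence along which $V_R\to V$. For each fixed $u$, take a further subsequence along which $\eta_R(u)$ converges. The limit in (4.3) gives the following property of the single matrix $V$:

$$\text{for each }u\in S\text{ there is }q=V^T\eta\in\mathbb R^k_+\setminus\{0\}\text{ with }q^T\zeta(u)\ge0.\tag{4.4}$$

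*Step 3: reduction to $N$ branches.* Let first $m\ge3$. Denote the columns of $V$ by $V_j$ and form the matrices

$$H_j=V_j\,\big(\nabla b_j^T,\ b_j(0),\ 1\big)\in\mathbb R^{m\times(r+2)}.$$

By Carathéodory's theorem for cones there are an index set $J$ with $|J|\le m(r+2)$ and numbers $\omega_j>0$ such that

$$\sum_{j=1}^kH_j=\sum_{j\in J}\omega_jH_j.$$

Fix $u\in S$ and take $q=V^T\eta$ from (4.4). Multiplying the last equation by $\eta^T$, we get

$$\sum_{j\in J}\omega_jq_jb_j=\sum_{j=1}^kq_jb_j,\qquad\sum_{j\in J}\omega_jq_j=\sum_{j=1}^kq_j>0.$$

Therefore

$$\sum_{j\in J}\omega_jq_j\zeta_j(u)=q^T\zeta(u)\ge0.$$

The coefficients on the left are nonnegative and not all zero, so $\zeta_j(u)\ge0$ for some $j\in J$.

The set $J$ does not depend on $u$. Hence the functions $\varphi_j=-b_j$, $j\in J$, satisfy $\min_j\varphi_j\le\psi$ on $S$. They also satisfy $c+\varphi_j\ge0$. This gives $v_N(c)\ge0$, contrary to (4.2).

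Let now $m\le2$. The pointed polyhedral cone $\mathbb R^k_+\cap V^T\mathbb R^m$ has dimension at most $m$, so it is generated by at most $m$ vectors $q^\nu$. Normalize them by $\sum_jq^\nu_j=1$. By (4.4), each $u\in S$ satisfies $(q^\nu)^T\zeta(u)\ge0$ for some $\nu$. The functions $\varphi_\nu=-\sum_jq^\nu_jb_j$ then give $v_m(c)\ge0$, again contrary to (4.2).

In both cases $\operatorname{gap}(P_R)\ge\delta$ for some $R$. The constraints of $(P_R)$ are linear equations, which also proves the last assertion. □

*Remark 4.1* The reweighting in Step 3 is the device behind Tchakaloff's theorem on cubature formulas [15].

*Remark 4.2* By (4.1), some finite number of objectives removes the gap for all problems of type $(S,\psi)$ if and only if $\beta_N(S,\psi)=0$ for some $N$.

## 5 Mixed-integer multiobjective duality

We call $(P)$ *mixed-integer convex with $p$ integer variables* if $X=X_0\cap(\mathbb Z^p\times\mathbb R^{n-p})$, where $X_0$ is compact and convex, $f$ and $g$ are continuous on $X_0$, the $f_i$ are convex, and $g$ is convex relative to $K$. The number of convex pieces of $X$ may be arbitrarily large.

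We use Doignon's theorem [16]: if finitely many convex subsets of $\mathbb R^p$ have no common integer point, then some subfamily of at most $2^p$ of them has none. For scalar problems this bound underlies the optimality certificates with $2^p$ members in [17] and [18].

**THEOREM 5.1** *Every mixed-integer convex problem with $p$ integer variables and $m$ objectives has $\operatorname{gap}(P)=0$ if and only if $m\ge2^p$. For $m<2^p$ the gap can be arbitrarily large, even for linear data and equality constraints.*

**Proof** Such a problem is of type $(S,0)$, where $S=T\cap\mathbb Z^p$ and $T$ is a large cube with integer vertices. Let $c\in\mathcal C$ be finite somewhere on $S$, and let $t<v(c)$. For each $s\in S$ choose an affine function $b_s\le c$ with $b_s(s)>t$.

The convex sets $\{u\in T:b_s(u)\le t\}$, $s\in S$, have no common integer point. Select at most $2^p$ of them with the same property. The corresponding functions $\varphi_s=t-b_s$ satisfy $\min_s\varphi_s\le0$ on $S$ and $c+\varphi_s\ge t$ on $T$. Thus $\beta_{2^p}(S,0)=0$, and Theorem 4.1 settles the case $m\ge2^p$.

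For $m<2^p$ choose a surjection $j:\{0,1\}^p\to\{0,\dots,m\}$. With $\Sigma$ from Example 3.1, let $X_0$ consist of all $(u,z,s)\in[0,1]^p\times\Sigma\times[0,1]$ such that

$$z_{j(a)}+s\ge1-(m+1)\|u-a\|_1\quad\text{for all }a\in\{0,1\}^p.$$

These inequalities are linear for $u$ in the cube. If $u$ is integer, those with $a\ne u$ are redundant, because $z_j\ge-m$ on $\Sigma$. The fibre over $u$ is therefore the polytope $X_{j(u)}$ of Example 3.1. Taking $f=\tau se$, $g=z$ and $K=\{0\}$ gives the same set $G$ as there, and so $\operatorname{gap}(P)\ge\tau$. □

*Remark 5.1* The threshold does not depend on the number of continuous variables, the number of constraints or the range of the integer variables.

## 6 The duality gap for smooth nonconvex terms

In this section $S=T$ is convex. For a compact convex set $D$, let $\varepsilon_N(D)$ be the least radius such that $N$ closed Euclidean balls with centres in $D$ cover $D$. For the unit ball $\mathbb B^r$, the usual comparison of volumes gives

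$$N^{-1/r}\le\varepsilon_N(\mathbb B^r)\le3N^{-1/r}.\tag{6.1}$$

**PROPOSITION 6.1** *Let $D\subseteq T$ be nonempty, compact and convex, and let $-\psi-\kappa|\cdot|^2$ be convex on $D$ for some $\kappa>0$. Then $\beta_N(T,\psi)\ge\kappa\,\varepsilon_N(D)^2$.*

**Proof** Let $c=-\psi$ on $D$ and $c=+\infty$ elsewhere, so that $v(c)=0$. Suppose that $\varphi_1,\dots,\varphi_N\in\mathcal C$ satisfy $\min_\nu\varphi_\nu\le\psi$ and $c+\varphi_\nu\ge-\eta$. Discard those that are identically $+\infty$ on $D$. For the others, let $p_\nu\in D$ minimize $c+\varphi_\nu$. Strong convexity gives

$$(c+\varphi_\nu)(u)\ge-\eta+\kappa|u-p_\nu|^2\quad\text{for }u\in D.$$

For each $u\in D$ the left side is nonpositive for some $\nu$. So the balls of radius $\sqrt{\eta/\kappa}$ about the points $p_\nu$ cover $D$, and $\eta\ge\kappa\,\varepsilon_N(D)^2$. □

A problem is of type $(T,-|\cdot|^2)$ when $X$ is convex, $g$ is convex relative to $K$, $BX\subseteq T$, and each function $f_i(x)+|Bx|^2$ is convex. In the upper bounds below we subdivide only along the concave directions, an idea used by Vavasis [19] for indefinite quadratic programs.

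**THEOREM 6.2**

*(a) For every nonempty compact convex set $T\subseteq\mathbb R^r$,*

$$\varepsilon_{m(r+2)}(T)^2\le\Gamma_m(T,-|\cdot|^2)\le\varepsilon_m(T)^2.$$

*In particular, for all $m,r\ge1$,*

$$\tfrac19\,m^{-2/r}\le\Gamma_m(\mathbb B^r,-|\cdot|^2)\le9\,m^{-2/r}.$$

*(b) Let $\psi$ be of class $C^2$ near $T$, and let $1\le d\le r$. Assume that its Hessian has at least $r-d$ positive eigenvalues at every point of $T$, and $d$ negative eigenvalues at some interior point. Then there are constants $C_1,C_2>0$, depending only on $T$ and $\psi$, such that*

$$C_1m^{-2/d}\le\Gamma_m(T,\psi)\le C_2m^{-2/d}\quad\text{for all }m\ge1.$$

**Proof** (a) Let balls of radius $\varepsilon=\varepsilon_N(T)$ with centres $p_\nu$ cover $T$. The functions

$$\varphi_\nu(u)=-|u|^2+|u-p_\nu|^2-\varepsilon^2$$

are affine, and $\psi-\varepsilon^2\le\min_\nu\varphi_\nu\le\psi$ on $T$. Hence $\beta_N\le\varepsilon_N(T)^2$, and equality holds by Proposition 6.1. Now apply Theorem 4.1, and for the ball use (6.1) and $(r+2)^{1/r}\le3$.

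(b) For $u_0\in T$ let $Q:\mathbb R^r\to\mathbb R^d$ give the coordinates along orthonormal eigenvectors for the $d$ smallest eigenvalues of $\nabla^2\psi(u_0)$. After multiplying $Q$ by a large constant, the function $\psi+|Q\cdot|^2$ has a positive definite Hessian at $u_0$. It is then convex on a closed ball $O$ about $u_0$. Finitely many such balls cover $T$.

For each of them and $0<\varepsilon\le1$, cover $Q(O)$ by at most $C\varepsilon^{-d}$ balls of radius $\varepsilon$. To each centre $p$ assign the function

$$\varphi(u)=\psi(u)+|Qu-p|^2-\varepsilon^2\ \text{ on }O\cap T,\qquad\varphi=+\infty\ \text{ elsewhere}.$$

These functions belong to $\mathcal C$, and their minimum lies between $\psi-\varepsilon^2$ and $\psi$ on $T$. So $\beta_m\le C_2m^{-2/d}$ for large $m$. The remaining $m$ are covered by $\beta_m\le\max_T\psi-\min_T\psi$.

For the lower bound take a small $d$-dimensional disc $D\subseteq T$, centred at the given interior point and parallel to the negative eigenspace. Proposition 6.1 applies to $D$, and with (6.1) it gives $\beta_N\ge C'N^{-2/d}$ for some $C'>0$. Theorem 4.1 completes the proof. □

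## 7 The relation between $D_P$ and $D_N$

We finally drop all convexity and take $K=\{0\}$, so that $D_C=D_N$. Fix a norm $\|\cdot\|$ on $\mathbb R^k$ and a nonempty compact convex set $W=-W\subseteq\mathbb R^k$. We consider the problems that satisfy

$$(A_W)\ \left|\ \begin{array}{l}g(X)\subseteq W,\text{ and for every }x\in X\text{ there is }x'\in\mathcal A\\ \text{with }f(x')\leqq f(x)+\|g(x)\|\,e.\end{array}\right.$$

The second condition is a Lipschitz stability property. After scaling the norm, it holds whenever $f$ is Lipschitz and the distance from $x\in X$ to $\mathcal A$ is at most a constant times $\|g(x)\|$.

The Gelfand widths of $W$ are

$$d^s(W)=\inf_L\ \max_{z\in W\cap L}\|z\|,$$

where $L$ runs through the linear subspaces of $\mathbb R^k$ of codimension at most $s$.

**THEOREM 7.1** *The least $\delta\ge0$ such that*

$$D_P-\delta e\subseteq\operatorname{cl}D_N$$

*holds for all equality constrained problems with $m$ objectives that satisfy $(A_W)$ is $d^{m-1}(W)$.*

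**Proof** Let $y\in D_P$ with weight $\lambda$, normalized by $\lambda^Te=1$, and let $\delta>d^{m-1}(W)$. Choose $L$ of codimension at most $m-1$ with $\|z\|<\delta$ on $W\cap L$. The affine subspace

$$\{(w,z):\lambda^Tw=\lambda^Ty-\delta,\ z\in L\}$$

has codimension at most $m$ and contains $(y-\delta e,0)$.

Suppose that its distance from $G$ is zero. By compactness there is $x\in X$ with $g(x)\in L$ and $\lambda^Tf(x)\le\lambda^Ty-\delta$. Then $(A_W)$ provides $x'\in\mathcal A$ with $\lambda^Tf(x')<\lambda^Ty$, contradicting the choice of $\lambda$. So Theorem 2.1 gives $y-\delta e\in D_N$. Now let $\delta$ decrease to $d^{m-1}(W)$.

For the converse take $X=W$, $g(x)=x$ and $f(x)=-\|x\|e$. Then $(A_W)$ holds and $0\in D_P$. For any $U$, the subspace $\{z:Uz\in\mathbb Re\}$ has codimension at most $m-1$. It therefore contains some $z\in W$ with $\|z\|\ge d^{m-1}(W)$. After a change of sign we have $Uz\leqq0$, and so

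$$f(z)+Ug(z)\leqq-d^{m-1}(W)\,e.$$

Thus $D_N$ misses the open set $-d^{m-1}(W)e+\operatorname{int}\mathbb R^m_+$. This set contains $-\delta e$ for every $\delta<d^{m-1}(W)$. □

*Example 7.1* Let $W$ be the unit ball of the $\ell_1$ norm, and let $\|\cdot\|$ be Euclidean. By the theorems of Kashin [20] and Garnaev and Gluskin [21], for $1\le s<k$ the width $d^s(W)$ agrees up to absolute constants with

$$\min\Big\{1,\sqrt{\frac{1+\log(k/s)}{s}}\Big\}.$$

So, for a fixed tolerance, a number of objectives of order $\log k$ is enough to bring $D_P$ within that tolerance of $D_N$. With $D_L$ in place of $D_N$, the last problem in the proof requires $\delta\ge1$ for every $m$.

We can now extend the scheme of [1]. Under the standing assumptions, for every cover of $X$ by nonempty compact subsets $X_1,\dots,X_m$,

$$D_L\subseteq D_N\subseteq D_C,\qquad\bigcap_{\nu=1}^m\operatorname{int}D_L(X_\nu)\subseteq D_C.$$

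If $(A_m)$ holds, or if $(P)$ is mixed-integer convex with $m\ge2^p$, then Proposition 3.1 places both ends of that scheme under one dual without a gap:

$$D_P\cup D_N\subseteq\operatorname{cl}D_C=\operatorname{cl}(\mathbb R^m\setminus\mathcal P).$$

*Remark 7.1* We do not know whether the equality $\Gamma_m=\beta_m$ of Theorem 4.1 extends to $m\ge3$.

## References

[1] Boţ, R. I. and Wanka, G. (2004). An Analysis of Some Dual Problems in Multiobjective Optimization (II), *Optimization*, **53**, 301–324.

[2] Jahn, J. (1983). Duality in Vector Optimization, *Mathematical Programming*, **25**, 343–353.

[3] Nakayama, H. (1984). Geometric Consideration of Duality in Vector Optimization, *Journal of Optimization Theory and Applications*, **44**, 625–655.

[4] Sawaragi, Y., Nakayama, H. and Tanino, T. (1985). Theory of Multiobjective Optimization, Academic Press, New York.

[5] Altangerel, L., Boţ, R. I. and Wanka, G. (2007). Conjugate Duality in Vector Optimization and Some Applications to the Vector Variational Inequality, *Journal of Mathematical Analysis and Applications*, **329**, 1010–1035.

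[6] Boţ, R. I., Grad, S.-M. and Wanka, G. (2009). Duality in Vector Optimization, Springer, Berlin.

[7] García-Castaño, F. and Melguizo-Padial, M. Á. (2026). Process-Based Lagrange Multipliers for Nonconvex Set-Valued Optimization, arXiv:2602.06186.

[8] Aubin, J.-P. and Ekeland, I. (1976). Estimates of the Duality Gap in Nonconvex Optimization, *Mathematics of Operations Research*, **1**, 225–245.

[9] Di Guglielmo, F. (1977). Nonconvex Duality in Multiobjective Optimization, *Mathematics of Operations Research*, **2**, 285–291.

[10] Dunbar, A., Sinha, S. and Schaefer, A. J. (2024). Relaxations and Duality for Multiobjective Integer Programming, *Mathematical Programming*, **207**, 577–616.

[11] Brun, M., Perini, T., Sinha, S. and Schaefer, A. J. (2025). On the Strength of Lagrangian Duality in Multiobjective Integer Programming, *Mathematical Programming*, doi:10.1007/s10107-024-02121-z.

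[12] Balas, E. (1979). Disjunctive Programming, *Annals of Discrete Mathematics*, **5**, 3–51.

[13] Falk, J. E. and Soland, R. M. (1969). An Algorithm for Separable Nonconvex Programming Problems, *Management Science*, **15**, 550–569.

[14] Geoffrion, A. M. (1968). Proper Efficiency and the Theory of Vector Maximization, *Journal of Mathematical Analysis and Applications*, **22**, 618–630.

[15] Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs, *Bulletin des Sciences Mathématiques*, **81**, 123–134.

[16] Doignon, J.-P. (1973). Convexity in Cristallographical Lattices, *Journal of Geometry*, **3**, 71–85.

[17] Baes, M., Oertel, T. and Weismantel, R. (2016). Duality for Mixed-Integer Convex Minimization, *Mathematical Programming*, **158**, 547–564.

[18] Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R. and Weltge, S. (2017). Optimality Certificates for Convex Minimization and Helly Numbers, *Operations Research Letters*, **45**, 671–674.

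[19] Vavasis, S. A. (1992). Approximation Algorithms for Indefinite Quadratic Programming, *Mathematical Programming*, **57**, 279–311.

[20] Kashin, B. S. (1977). Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions, *Mathematics of the USSR-Izvestiya*, **11**, 317–333.

[21] Garnaev, A. Yu. and Gluskin, E. D. (1984). On Widths of the Euclidean Ball, *Soviet Mathematics Doklady*, **30**, 200–204.
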